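# Tight Bounds on Capacity Violation in Online Demand Response with Rate-Limited Storage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A microgrid covers its supply shortage over $T$ slots using $n$ batteries, each with an availability interval, an energy capacity and a discharge-rate limit. Hajiesmaili, Chen, Mallada and Chau (e-Energy 2017) gave an online fractional algorithm that overdraws capacities by a factor $O(\log n)$ when rate limits are ignored, and asked for a lower bound. We show that, with rate limits enforced, the optimal factor on offline-feasible inputs is $\Theta(\log\min\{n,T\})$. The lower bound holds for fractional and randomized algorithms, regardless of cost. It holds even if all rates are equal, only logarithmically many batteries are present at once, and the fleet and the demand distribution are known in advance.

We also evaluate two remedies. With an exact forecast of $w\le T/\log T$ slots, the optimal factor is $\Theta(1+\log\min\{n,T/w\})$. If batteries may discharge $\rho\ge\log^3T$ times faster, it is $\Theta(1+\log T/\log\rho)$ for fleets of unrestricted size.

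## KEYWORDS

Microgrid, demand response, energy storage, online scheduling, lower bounds

## 1 INTRODUCTION

Parked electric vehicles and home batteries can cover a microgrid's shortfall in renewable supply. Each owner offers a limited amount of energy, at a limited rate, for a limited time. The operator has to decide which batteries to drain before it sees the later shortages.

Hajiesmaili et al. [9] model this as the Source Selection and Scheduling Problem (S3P). They require every shortage to be covered, and judge an online algorithm by its cost and by the factor by which it exceeds capacities. Given the optimal cost, they obtain a bi-criteria ratio of $O(n\log n,\log n)$ for a fractional relaxation without rate limits. Their extension to rate limits has no guarantee, and they leave lower bounds open. This paper determines, up to a constant, the best capacity violation for the full problem.

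**Challenges.** Two neighboring problems need no violation at all when cost is ignored. Without rate limits, it suffices to drain the battery that leaves first [8]. With a common availability interval, it suffices to drain the batteries that can run longest [7]. When both features are present, a two-battery example shows that some violation is necessary [1]. We know of no published lower bound for this setting that grows with the instance.

The logarithmic lower bound for online load balancing [4] does not transfer directly. Its adversary withdraws machines after observing their loads, whereas a battery announces its departure. Our adversary controls only one number per slot, the shortage.

**Contribution.** All results concern inputs that are feasible offline.

▷ With exact rate limits, every online algorithm has violation $\Omega(\log\min\{n,T\})$, whatever its cost (Theorem 3.2). On our instances the violation is *linear* in the number of batteries present simultaneously. That number therefore cannot replace $n$ in a logarithmic guarantee.

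▷ A deterministic algorithm matches this bound while respecting rate limits. With lookahead $w\le T/\log T$, both bounds hold with $T/w$ in place of $T$ (Corollary 4.2). For fixed $\epsilon>0$, forecasting $T^{1-\epsilon}$ slots thus gains only a constant factor.

▷ If rates may be exceeded by a factor $\rho\ge\log^3T$, the optimal violation over fleets of any size is $\Theta(1+\log T/\log\rho)$ (Theorem 4.3).

Sec. 2 gives the model, Sec. 3 the lower bounds and Sec. 4 the algorithms. Sec. 5 discusses earlier work and Sec. 6 concludes. The main lower bound is proved in Appendix A.

## 2 PROBLEM FORMULATION

### 2.1 System Model

We use the model of [9]. Slot $t\in\{1,\dots,T\}$ has shortage, or *demand*, $d_t\ge0$. Source $i$ is available in a window $\mathcal T_i=[a_i,b_i]$. It has capacity $c_i>0$, rate limit $k_i>0$, fixed cost $f_i\ge0$ and unit cost $u_i\ge0$. Throughout, $T\ge2$ and $\log$ has base 2.

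### 2.2 Problem Formulation

With selection variables $x_i\in\{0,1\}$ and outputs $y_i(t)\ge0$, the S3P is

$$
\begin{aligned}
\min\quad&\sum_i\,(f_ix_i+u_iY_i)\\
\text{s.t.}\quad&Y_i:=\sum_{t\in\mathcal T_i}y_i(t)\le c_ix_i&&\forall i,&&\text{(1a)}\\
&y_i(t)\le k_ix_i&&\forall i,\ t\in\mathcal T_i,&&\text{(1b)}\\
&\sum_{i:\,t\in\mathcal T_i}y_i(t)\ge d_t&&\forall t.&&\text{(1c)}
\end{aligned}
$$

An instance is *feasible* if this program has a solution. An online algorithm knows $T$. In slot $t$ it learns $d_t$ and all data of the arriving sources, and then fixes the outputs $y_i(t)$. It must satisfy (1b) and (1c) on feasible instances. A fractional algorithm may use $x_i\in[0,1]$.

*Definition 2.1.* The violation of an algorithm on an instance is $V=\max_i\mathbb E[Y_i]/c_i$, where the expectation is over the algorithm's coins. The algorithm *has violation* $\beta$ if $V\le\beta$ on every feasible instance.

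Necessarily $\beta\ge1$. Replacing each output by its expectation preserves rate limits, coverage and $V$. In lower bounds we may therefore assume a deterministic algorithm with all $x_i=1$.

An algorithm with *lookahead* $w$ sees, in slot $t$, the input through slot $t+w-1$. An algorithm with *rate factor* $\rho\ge1$ may use $y_i(t)\le\rho k_i$. Feasibility always refers to the original rates. By default $w=\rho=1$.

## 3 LOWER BOUNDS

### 3.1 An Illustrative Example

Two time scales already give a bound within a factor $\log\log T$ of the truth.

**Proposition 3.1.** *Every online algorithm with rate factor $\rho$ has violation $\Omega(\log T/\log(2\rho\log T))$ when the number of sources is unrestricted.*

*Proof.* Let the violation be $\beta$, and put
$$K=\lfloor2\beta\rfloor+1,\qquad D=\lceil4\beta\rceil+1,\qquad R=\lceil4\rho\rceil+1.$$
We show that $T<(DR)^K$, which implies the claim. Suppose otherwise.

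Sources $S_1,\dots,S_K$ are always available, and $S_j$ has rate $R^{j-K}$ and capacity $D^{K-j}$. There are $D^K$ rounds of $R^K$ slots. Each round has its own source $F$ of rate 1 and capacity 1.

A round starts with phase 1. Phase $j$ consists of $R^{K-j}$ slots of demand $R^{j-K}$, one unit in total. If $F$ delivers at least $1/2$ in it, phase $j+1$ follows. Otherwise the round *stops at* $j$, and its remaining demands are zero. Offline, we serve the latest phase of each round by $F$ and each earlier phase $j$ by $S_j$.

We check by induction on phases that this schedule stays feasible. While it does, the algorithm's loads are at most $\beta$ times the capacities. Since $K/2>\beta$, no round needs a phase $K+1$.

In phase $j$, sources $S_1,\dots,S_{j-1}$ deliver at most $\rho/(R-1)\le1/4$. A round stopping at $j$ thus draws at least $1/4$ from $S_j,\dots,S_K$. For $0\le j\le K$, the number of finished rounds that went beyond phase $j$ is therefore at most
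$$4\beta\sum_{i=j+1}^{K}D^{K-i}\le D^{K-j}-1.$$
So the offline schedule has a unit of each $S_j$ left for the current round, and the next phase keeps it feasible. Taking $j=0$ shows that at most $D^K-1$ rounds can finish, a contradiction. □

### 3.2 A Construction with Many Time Scales

We first describe the idea informally. The example pays a factor $D\approx4\beta$ in time per phase, because a slow source is overloaded only by repetition. We want to pay only a constant. A slow source then runs out of offline capacity too early, so it must itself be relieved. With small probability, later demands reveal that the offline schedule gave its recent work to a still slower source. Each tier needs relief 16 times less often than the previous one. As a result, the tiers' main contributions to $\log T$ form a convergent series.

*3.2.1 Windows and steps.* Fix a large integer $G$. For $h\ge1$ let
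$$r_h=4^h,\qquad\lambda_h=4\cdot8^h,\qquad\mu_h=2\lambda_{h+1},\qquad B_h=16^{h-1}.$$
Put $B=B_G$ and $[B]=\{0,\dots,B-1\}$. For a *tier* $g\in\{1,\dots,G\}$ and $s\in[B]$, define
$$\ell_g(s)=\sum_{h=g}^{G}\mu_h\lfloor s/B_h\rfloor.$$
In particular $\ell_G\equiv0$. For a vector $v$ with entries in $[B]$, write $\ell(v)=\sum_h\ell_h(v_h)$. Since $\mu_h/B_h=1024\cdot2^{-h}$,
$$L:=\sum_g\ell_g(B-1)\le B\sum_h h\mu_h/B_h\le2048B.$$

Let $Q_g=B^2\,2^{\ell_g(B-1)}$ and $P_g=\prod_{h<g}Q_h$. Time is organized as follows.

- A tier-$g$ *window* consists of $B$ consecutive *steps*, indexed by $[B]$.
- A tier-1 step is a single slot.
- A tier-$(g+1)$ step consists of $Q_g$ consecutive tier-$g$ windows.
- The horizon is one tier-$G$ window.

A tier-$g$ window has $B^gP_g$ slots, so $T=B^{3G-2}2^L=2^{O(B)}$.

Let slot $t$ lie in step $s_g(t)$ of the tier-$g$ window $W_g(t)$. Define
$$\Lambda_g(t)=\sum_{h<g}\ell_h(s_h(t)),\qquad\Lambda(t)=\sum_{h\le G}\ell_h(s_h(t)).$$

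*3.2.2 Sources.* Each tier has an integer offset $\sigma_g$, chosen below. For every tier-$g$ window $W$ and every $j\equiv\sigma_g\pmod{\lambda_g}$ with $0\le j<L+\lambda_g$, create a source $(W,j)$ with window $W$ and rate $r_g$. At a slot $t\in W$, this source is

- *low*, with *depth* $\Lambda_g(t)-j$, if $j<\Lambda_g(t)$;
- *spare* if $\Lambda_g(t)\le j<\Lambda_g(t)+\lambda_g$.

Every slot has exactly one spare source in each tier.

A slot is *clear* if, for every $g$, all its low sources of tier $g$ have depth at least $r_g$. Under uniformly random offsets, a slot fails to be clear with probability at most $\sum_gr_g/\lambda_g\le1/4$. We fix offsets for which at least $3T/4$ slots are clear.

Let $\theta_1=1$ and $\theta_g=(g-1)2^{-\mu_{g-1}}$ for $g>1$. With $v$ ranging over $[B]^{g-1}$, a tier-$g$ source has capacity
$$c_{W,j}=e\,r_gP_g\Bigg[\sum_{h=g}^{G}B_h\!\!\sum_{v:\ \ell(v)\ge j+r_h}\!\!2^{-\ell(v)}\;+\;\theta_gB_g\!\!\sum_{v:\ j-\lambda_g<\ell(v)\le j}\!\!2^{-\ell(v)}\Bigg].\tag{2}$$
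Sources of capacity zero are neither low nor spare in any clear slot, and we delete them. The fleet is now fixed.

*3.2.3 Demands.* Each tier-$g$ window $W$ independently draws a *lifetime* $X_W\in[B]$ with
$$\Pr[X_W\ge s]=2^{-\ell_g(s)}.$$
Step $s$ of $W$ is *live* if $X_W\ge s$ and the enclosing tier-$(g+1)$ step, if there is one, is live. Thus slot $t$ is live with probability $2^{-\Lambda(t)}$. Set
$$d_t=\begin{cases}1+\text{total rate of the sources that are low at }t,&\text{if $t$ is live and clear},\\0,&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 3.2.** *There is an absolute constant $\varepsilon>0$ with the following property. For every sufficiently large $N$, there are a fleet of at most $N$ sources on at most $N$ slots and a distribution over feasible integer demand sequences such that:*

1. *all sources have rate 1, and $O(\log N)$ of them are available in any slot;*
2. *every online algorithm satisfying (1b) and (1c) has $\mathbb E[V]\ge\varepsilon\log N$, even if it knows the fleet and the distribution.*

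The proof is in Appendix A. Costs play no role in it, so the bound applies at every cost ratio.

**Corollary 3.3.** *On instances with at most $n$ sources and $T$ slots, every algorithm with exact rates and lookahead $w\le T$ has violation $\Omega(1+\log\min\{n,T/w\})$.*

*Proof.* Let $N=\min\{n,\lfloor T/w\rfloor\}$. For bounded $N$, use $\beta\ge1$. Otherwise apply Theorem 3.2 and insert $w-1$ slots of zero demand after every slot. In each original slot, the lookahead then reveals nothing new. □

## 4 ONLINE SOLUTION

Both algorithms start by replacing $k_i$ with $\min\{k_i,c_i\}$ and then $c_i$ with $\min\{c_i,Tk_i\}$. This leaves the feasible schedules unchanged. Let $p_i$ be the least power of two with $p_ik_i\ge c_i$. Then $p_i\ge1$, $p_ik_i\le2c_i$, and $p_i$ takes at most $2+\log T$ values.

### 4.1 An Algorithm with Exact Rate Limits

We pool similar sources and apply the exponential potential method [2].

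Cut the horizon into *frames* of $w$ slots, the last possibly shorter. The *body* of a source is the union of the frames contained in its window. The rest of the window forms at most two *ends*, each inside one frame. Bodies with the same interval and the same value $p_i=p$ form a *pool* $q$, of rate $\sum_{i\in q}k_i$ and capacity $C_q=p\sum_{i\in q}k_i$. All members of a pool are known when it starts. The number of pools is at most
$$\nu=\min\{n,\ \lceil T/w\rceil^2(2+\log T)\}.$$
Let $A_q$ be the cumulative output of pool $q$, and let $\Phi(A)=\sum_q\exp(A_q/(2C_q))$. Future pools contribute only a constant.

**Algorithm 1: OnPool, at the start of a frame**

1. Consider all outputs of pools and ends in the frame that cover its demands, obey all rates, and take at most $c_i$ from each end of source $i$.
2. Choose one that minimizes the resulting value of $\Phi$.
3. Divide each pool's output among its members in proportion to $k_i$.

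**Theorem 4.1.** *On feasible instances, OnPool with lookahead $w$ satisfies (1b) and (1c) and has violation at most $2+4\ln(2\nu)$.*

*Proof.* Fix an offline schedule. In each frame it gives a candidate for Line 1, with a vector $\Delta^*$ of pool outputs. Over all frames, these outputs total at most $C_q$ for pool $q$.

Let $A$ and $A'$ be the algorithm's vectors before and after a frame, and $\bar A$ the final vector. By convexity, first-order optimality and monotonicity, in that order,
$$\Phi(A')-\Phi(A)\le\nabla\Phi(A')\cdot(A'-A)\le\nabla\Phi(A')\cdot\Delta^*\le\nabla\Phi(\bar A)\cdot\Delta^*.$$
Summing over frames gives $\Phi(\bar A)-\nu\le\Phi(\bar A)/2$, so $\bar A_q\le2C_q\ln(2\nu)$. Source $i$ therefore delivers at most $4c_i\ln(2\nu)$ in its body and $2c_i$ in its ends. □

Together with Corollary 3.3, this gives our main result.

**Corollary 4.2.** *With exact rates, at most $n$ sources and lookahead $1\le w\le T/\log T$, the optimal violation is $\Theta(1+\log\min\{n,T/w\})$.*

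Suppose the optimal cost OPT is given, as in [9]. Discard sources with $f_i>\mathrm{OPT}$ and cap $c_i$ at $\mathrm{OPT}/u_i$ when $u_i>0$. The optimal schedule survives. If OnPool has violation $\beta$, each source costs it at most $(1+\beta)\mathrm{OPT}$. So the ratio $O(n\log n,\log n)$ stated in [9] is attained deterministically for the integral, rate-limited problem. For $T\ge n$, its second component is optimal for that problem.

### 4.2 Extension to Faster Discharge

**Theorem 4.3.** *For sufficiently large $T$, rate factor $\rho\ge\log^3T$ and an unrestricted number of sources, the optimal violation is $\Theta(1+\log T/\log\rho)$.*

*Proof.* The lower bound is Proposition 3.1. For the upper bound we build a virtual fleet with few sources at each rate.

**Lanes.** Split each window of more than one slot at the midpoint of the smallest dyadic interval containing it. Every resulting *piece*, including a one-slot window, is a prefix or a suffix of a dyadic interval. A *lane* consists of the pieces with the same dyadic interval, the same side and the same $p_i=p$. Each slot meets at most $m=2(2+\log T)^2$ lanes.

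The pieces of a lane are nested. From longest to shortest, assign them consecutive segments of $(0,\infty)$ of lengths $k_i$. This can be done online, since a longer piece never starts later. The pieces available at $t$ occupy an initial segment $(0,\kappa(t)]$.

**Virtual sources.** For each lane and integer $z$, create a virtual source with rate $2^z$, capacity $p2^z$ and window $\{t:\kappa(t)\ge2^z\}$. If nonempty, this is the window of a piece, so its end is known when it starts.

The virtual instance is feasible. To see this, spread each piece's offline output uniformly over its segment, and give virtual source $z$ the output on $(2^z,2^{z+1}]$.

Conversely, we realize the output of virtual source $z$ by spreading it uniformly over $(2^{z-1},2^z]$. This doubles the rate factor. It multiplies the violation by at most 8, since a source has at most two pieces and $p_ik_i\le2c_i$.

**Scheduling.** Let $M=\rho/(8m)$, so that $M\ge\rho^{1/4}$ for large $T$. Slot $t$ has *class* $j\in\mathbb Z$ if $M^j\le d_t<M^{j+1}$. A virtual source is *eligible* for class $j$ if its rate is at least $M^j/(4m)$. For each class, give every eligible source a separate budget of twice its capacity. Serve the class from these budgets in order of earliest departure, ignoring rates.

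In a class-$j$ slot, the ineligible sources have total rate at most $2m\cdot M^j/(4m)\le d_t/2$. Doubling the offline outputs of the eligible sources thus serves the class within its budgets. Earliest departure then succeeds too, by the usual exchange [8]: present output can be moved to a source that leaves sooner, with any displaced future output moved the other way.

An eligible source delivers at most $d_t<4mM\cdot2^z$ per slot, so the real rate factor is at most $8mM=\rho$. Classes with $M^{j+1}\le2^z/T$ together draw at most $2^z$ from it, which is at most its capacity. It is eligible for at most $2+\log_M(4mT)$ other classes. The real violation is therefore at most
$$8\big(5+2\log_M(4mT)\big)=O(1+\log T/\log\rho).\qquad\square$$

## 5 RELATED WORK

The model and the lower-bound question come from [9], whose algorithm adapts online mixed packing and covering [3]. The lower bounds for that framework [3, 5] and for load balancing [4] let each request specify which resources may serve it, or at what processing time. In our construction, availability and rates are public from the start.

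The closest work concerns causal dispatch of storage fleets. Evans, Tindemans and Angeli [7] give an optimal causal policy when all devices are always available. Angeli, Dong and Strbac [1] show that under partial availability no causal policy serves every feasible demand. Corollary 4.2 gives the order of the extra capacity needed to overcome this. Chen et al. [6] study power and rate augmentation for the related problem of charging vehicles by their deadlines.

Several of our tools are borrowed. Theorem 4.1 combines the standard potential of [2] with the known fact that stores with proportional parameters act as one store (see [11]). Theorem 4.3 uses Glover's rule [8]. Nested intervals with geometrically decaying activity appear in Meyerson's lower bound for parking permits [10]. The main new ingredient here is the offline schedule of Lemma A.2, which passes work between tiers and keeps the horizon singly exponential in the violation.

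## 6 CONCLUSION AND FUTURE WORK

For the rate-limited S3P, a violation of $O(\log n)$ can be sharpened to $O(\log\min\{n,T\})$ and no further, at any cost. The lower bound is asymptotic. Its constant is very small, so it does not predict behavior on short horizons. It relies on the rate limits, and so does not apply to the relaxation analyzed in [9]. We have not tried to optimize the cost ratio.

For $w=1$, our bounds leave a gap of at most a factor $O(\log\log T)$ when $1<\rho<\log^3T$. The case $\rho=2$ is a natural next question, as is lookahead beyond $T/\log T$.

## REFERENCES

[1] D. Angeli, Z. Dong, and G. Strbac. 2022. On optimal coordinated dispatch for heterogeneous storage fleets with partial availability. arXiv:2203.08659.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. 1997. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44, 3.

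[3] Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi. 2013. Online mixed packing and covering. In *Proc. of SODA*.

[4] Y. Azar, J. Naor, and R. Rom. 1995. The competitiveness of on-line assignments. *J. Algorithms* 18, 2.

[5] U. Bhaskar and L. Fleischer. 2012. Online mixed packing and covering. arXiv:1203.6695.

[6] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low. 2021. Smoothed least-laxity-first algorithm for EV charging. arXiv:2102.08610.

[7] M. P. Evans, S. H. Tindemans, and D. Angeli. 2018. Minimising unserved energy using heterogeneous storage units. arXiv:1807.09044.

[8] F. Glover. 1967. Maximum matching in a convex bipartite graph. *Naval Research Logistics Quarterly* 14, 3.

[9] M. H. Hajiesmaili, M. Chen, E. Mallada, and C.-K. Chau. 2017. Crowd-sourced storage-assisted demand-response in microgrids. In *Proc. of ACM e-Energy*.

[10] A. Meyerson. 2005. The parking permit problem. In *Proc. of IEEE FOCS*.

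[11] S. Zachary. 2021. Scheduling and dimensioning of heterogeneous energy stores, with applications to future GB storage needs. arXiv:2112.00102.

## A APPENDIX

### A.1 Proof of Theorem 3.2

We first show that the demands (3) are feasible with overwhelming probability. We then define random weights under which the total capacity is $O(T/B)$, while every online algorithm has expected load $\Omega(T)$.

Let $\mathcal E$ be the following event. For every $g<G$, every tier-$(g+1)$ step and every $s\in[B]$, at most $(1+1/G)Q_g2^{-\ell_g(s)}$ of the tier-$g$ windows in that step have lifetime at least $s$.

Each such count is binomial with mean $Q_g2^{-\ell_g(s)}\ge B^2$. For $0<\delta\le1$, a binomial variable with mean $a$ exceeds $(1+\delta)a$ with probability at most $e^{-\delta^2a/3}$. Since $T=2^{O(B)}$ and $G=O(\log B)$,
$$\Pr[\mathcal E\text{ fails}]\le GTB\,e^{-B^2/(3G^2)}=2^{-\omega(B)}.\tag{4}$$

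**Lemma A.1.** *Fix a tier-$g$ step and $v,v'\in[B]^{g-1}$. Exactly $P_g$ slots $t$ of the step have $(s_1(t),\dots,s_{g-1}(t))=v$. On $\mathcal E$, at most $eP_g2^{-\ell(v')}$ of them satisfy $X_{W_h(t)}\ge v'_h$ for all $h<g$.*

*Proof.* Descend through $h=g-1,\dots,1$. At each stage choose one of the $Q_h$ windows in the current step and move to its step $v_h$. On $\mathcal E$, at most $(1+1/G)Q_h2^{-\ell_h(v'_h)}$ choices meet the lifetime condition. Multiply these bounds and use $(1+1/G)^G\le e$. □

**Lemma A.2.** *On $\mathcal E$, the instance is feasible.*

*Proof.* Fix a live, clear slot $t$. Call tier $g$ *$h$-final* at $t$ if
$$\lfloor X_{W_g(t)}/B_h\rfloor=\lfloor s_g(t)/B_h\rfloor.$$
This says that the window's lifetime ends within the current aligned block of $B_h$ steps. Every tier is $G$-final. Let $H=H(t)$ be the least $h\ge1$ such that every tier $g$ is $\max\{g,h\}$-final.

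**The schedule.** In slot $t$, run every low source of depth at least $r_H$ at full rate. Take the remaining demand from the spare source of tier $H$.

**Rates.** Since $t$ is clear, all low sources of tiers $g\ge H$ run. In a tier $g<H$, at most $1+r_H/\lambda_g$ low sources are idle. The spare source therefore delivers at most
$$1+\sum_{g<H}r_g\Big(1+\frac{r_H}{\lambda_g}\Big)\le1+\frac{r_H-4}{3}+\frac{r_H}{4}\le r_H,$$
which is its rate limit.

**Capacities.** Fix a tier-$g$ source $(W,j)$. It delivers at most $r_g$ per slot, so it suffices to count the slots $t$ in which it runs. Write $v=(s_1(t),\dots,s_{g-1}(t))$, so that $\ell(v)=\Lambda_g(t)$.

**Case 1: it runs as a low source.** Put $h=\max\{g,H(t)\}$. The depth is at least $r_g$ because $t$ is clear, and at least $r_H$ by the schedule. Hence $\ell(v)\ge j+r_h$.

Tier $g$ is $h$-final, so $s_g(t)$ lies in the one block of $B_h$ steps that contains $X_W$. By Lemma A.1 with $v'=v$, each of these steps has at most $eP_g2^{-\ell(v)}$ live slots with vector $v$. Summing over $h$ and $v$ bounds this part of the load by the first term of (2).

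**Case 2: it runs as the spare source.** Then $H(t)=g$ and $j-\lambda_g<\ell(v)\le j$. Tier $g$ is $g$-final, so only $B_g$ steps of $W$ are involved. We claim that each has at most $eP_g\theta_g2^{-\ell(v)}$ such slots with vector $v$. For $g=1$ this is immediate.

Let $g>1$. By minimality of $H$, some tier $g'$ is $\max\{g',g\}$-final but not $\max\{g',g-1\}$-final. The two maxima must differ, so $g'<g$ and tier $g'$ is not $(g-1)$-final. As $t$ is live, this gives $X_{W_{g'}(t)}\ge s'$, where $s'$ is the first multiple of $B_{g-1}$ greater than $v_{g'}$. In particular $s'\in[B]$.

The sum defining $\ell_{g'}$ includes the term $h=g-1$, so
$$\ell_{g'}(s')\ge\ell_{g'}(v_{g'})+\mu_{g-1}.$$
Apply Lemma A.1 with $v'$ obtained from $v$ by replacing $v_{g'}$ with $s'$. Summing over the $g-1$ choices of $g'$ proves the claim. This part of the load is thus at most the second term of (2). □

We now define the weights. For a window $W$ and a source $i=(W,j)$, let
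$$Z_W=\frac{\mathbf 1[\text{the last step of $W$ is live}]}{\Pr[\text{the last step of $W$ is live}]},\qquad Z_i=2^jZ_W.$$

**Lemma A.3.** *There is an absolute constant $C$ such that $\sum_iZ_ic_i\le CT/B$ on $\mathcal E$.*

*Proof.* Fix a tier-$g$ window $W$ and $v\in[B]^{g-1}$. The sum of $2^{j-\ell(v)}$ over $j\le\ell(v)-r_h$ is at most $2\cdot2^{-r_h}$. Only one source of $W$ has $\ell(v)\le j<\ell(v)+\lambda_g$, and for it $2^{j-\ell(v)}\le2^{\lambda_g}$. Since $P_gB^{g-1}=|W|/B$, Eq. (2) gives
$$\sum_j2^jc_{W,j}\le e\eta_g\frac{|W|}{B},\qquad\text{where }\ \eta_g=r_g\Big[2\sum_{h=g}^GB_h2^{-r_h}+\theta_gB_g2^{\lambda_g}\Big].$$
Using $\mu_{g-1}=2\lambda_g$,
$$\sum_g\eta_g\le2\sum_{h\ge1}hr_hB_h2^{-r_h}+r_12^{\lambda_1}+\sum_{g\ge2}gr_gB_g2^{-\lambda_g}=:\eta.$$
Both series converge, so $\eta$ is an absolute constant.

Next we show that $\sum_tZ_{W_g(t)}\le eT$ on $\mathcal E$. For $g=G$ every term is 1. For $g<G$, group the slots by $(s_1,\dots,s_G)$, so that each group has $P_G$ slots. For a given group let
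$$v'=(0,\dots,0,B-1,s_{g+1},\dots,s_{G-1}),$$
with $B-1$ in position $g$. Within the group, $Z_{W_g(t)}=2^{\ell(v')}$ if $X_{W_h(t)}\ge v'_h$ for all $h<G$, and $Z_{W_g(t)}=0$ otherwise. By Lemma A.1, the group contributes at most $eP_G$.

Combining the two bounds,
$$\sum_iZ_ic_i\le\sum_g\frac{e\eta_g}{B}\sum_tZ_{W_g(t)}\le e^2\eta\,\frac TB.\qquad\square$$

**Lemma A.4.** *Suppose a deterministic online algorithm obeys the rate limits and covers the demands (3) for every outcome of the lifetimes. Then $\mathbb E\big[\sum_iZ_iY_i\big]\ge3T/4$.*

*Proof.* Let $\mathcal F_t$ record, for each step that has begun by slot $t$, whether the lifetime of its window is at least its index. This determines $d_1,\dots,d_t$, and hence every $y_i(t)$.

Let $t$ be clear, and condition on a value of $\mathcal F_t$ under which $t$ is live. Consider $W=W_g(t)$. The higher-tier steps containing $W$ are live, and all that is known about $X_W$ is that $X_W\ge s_g(t)$. The last step of $W$ is therefore live with conditional probability $2^{\ell_g(s_g(t))-\ell_g(B-1)}$. Dividing by its unconditional probability gives
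$$\mathbb E[Z_W\mid\mathcal F_t]=2^{\sum_{h\ge g}\ell_h(s_h(t))}=2^{\Lambda(t)-\Lambda_g(t)}.$$

A source $i=(W,j)$ that is not low has $j\ge\Lambda_g(t)$, so $\mathbb E[Z_i\mid\mathcal F_t]\ge2^{\Lambda(t)}$. By (3) and the rate limits, the sources that are not low deliver at least one unit in total. Hence
$$\mathbb E\Big[\sum_iZ_iy_i(t)\Big]\ge2^{\Lambda(t)}\Pr[t\text{ is live}]=1.$$
Sum over the clear slots, of which there are at least $3T/4$. □

**Completing the proof.** Take the distribution of (3) conditioned on $\mathcal E$. By Lemma A.2, it is supported on feasible sequences.

Consider any online algorithm for this distribution, made deterministic by averaging. Extend it to all outcomes as follows: once the observed demands are no longer a prefix of a supported sequence, run every available source at full rate. This covers (3), so Lemma A.4 applies.

The total rate available in a slot is at most $\sum_gr_g(L/\lambda_g+2)=O(B)$. Also $Z_i\le2^{2L+\lambda_G}$ and $\lambda_G\le32B$. Hence $\sum_iZ_iY_i\le2^{O(B)}$ always. By (4), outcomes outside $\mathcal E$ contribute $o(1)$ to its expectation. For large $G$, Lemmas A.4 and A.3 give
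$$\frac T2\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_iZ_iY_i\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal E}\,V\sum_iZ_ic_i\Big]\le\frac{CT}{B}\,\mathbb E[V\mid\mathcal E].$$
Thus $\mathbb E[V\mid\mathcal E]\ge B/(2C)$.

Finally, split each tier-$g$ source into $r_g$ equal sources of rate 1. Feasibility is preserved. Adding up the outputs of the copies turns any algorithm for the split fleet into one for the original fleet, with no larger violation. The split fleet has $O(B)$ sources per slot, so its size and its horizon are both at most $2^{C'B}$ for an absolute constant $C'$.

Choose the largest $G$ with $2^{C'B}\le N$. Consecutive values of $B$ differ by a factor 16, so $B=\Theta(\log N)$, and the theorem follows. □
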